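\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Price of Cycles in Multicast with Decentralized Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an acyclic network, integer link rates that satisfy the cut-set conditions suffice to multicast a file from decentralized linear sources. With cycles, the conditions are known to suffice in the limit of many rounds. We ask by what factor the rates must be exceeded to deliver one file, when the order of transmissions is fixed in advance. We construct networks with $k$ clients, of size quasi-polynomial in $k$, in which unit rates satisfy the conditions. Yet every scheme, linear or not, that uses each link at most $2^{c\sqrt{\log k}}$ times delivers at most a $2^{-c\sqrt{\log k}}$ fraction of the file to some client. Conversely, for linear side information over a field with more than $k$ elements, and integer rates of sum $m$ that satisfy the conditions, a linear scheme exists that exceeds each rate by a factor of at most $2^{O(\sqrt{\log k\log\log m})}\log^{O(1)}m$. For networks of quasi-polynomial size, the worst-case factor is therefore $2^{(\log k)^{1/2+o(1)}}$.
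\end{abstract}

\section{Introduction}

We consider a directed network whose nodes hold parts of a file, and a set of clients that must recover all of it. Minimum cost multicast is usually solved in two steps. One first chooses link rates that satisfy the cut-set conditions, and then builds a network code at those rates. The second step needs an order in which the links transmit. In an acyclic graph, a topological order works for all clients at once. The following example shows what can go wrong on a cycle.

Take the cycle $v_1\to v_2\to v_3\to v_4\to v_1$ and a file of two packets $a,b$. Node $v_1$ holds $a$ and node $v_3$ holds $b$. Client $t_1$ holds $b$ and has a link from $v_4$. Client $t_2$ holds $a$ and has a link from $v_2$. One packet per link satisfies every cut condition. However, $t_1$ needs $(v_1,v_2)$ to transmit before $(v_3,v_4)$, and $t_2$ needs the opposite order. Some link must be used twice. We study how large this overhead can be.

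Milosavljevic \emph{et al.}~\cite{MPEGR} treat rate allocation and code construction for decentralized sources on acyclic graphs, building on Ho \emph{et al.}~\cite{Ho}. Networks with cycles are classically handled by time expansion~\cite{ACLY} or by codes with delays~\cite{KM,BY}. Both amortize a start-up loss over a long stream. Once a schedule is given, network coding uses it optimally~\cite{HKM}, so the difficulty lies in the schedule. The closest earlier work is by Haeupler, Jiang and Saranurak~\cite{HJS}. They use an expander hierarchy to replace an $n$-node digraph by an acyclic graph of almost linear size that preserves flows up to a factor $n^{o(1)}$. We know of no earlier lower bound showing that the overhead of a multicast schedule is unbounded.

Our contributions are as follows. They concern schemes whose order of transmissions does not depend on the file.
\begin{itemize}
\item With $k$ clients the overhead can be $2^{\Omega(\sqrt{\log k})}$, even with a single source and nonlinear codes (Theorem~\ref{th:lower}). The networks have quasi-polynomial size, so no polylogarithm of the network size bounds the overhead.
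\item For linear sources over a field with more than $k$ elements, and integer rates of sum $m$, overhead $2^{O(\sqrt{\log k\log\log m})}\log^{O(1)}m$ suffices (Theorem~\ref{th:upper}). This is an existence result. It shows that the exponent $1/2$ is exact for networks of quasi-polynomial size.
\item There are feasible capacitated instances with uncoded side information in which the cheapest whole-packet scheme costs $2^{\Omega(\sqrt{\log k/\log\log k})}$ times the \emph{integer} cut-set optimum (Corollary~\ref{co:cost}).
\end{itemize}
The lower bound concerns schedules of the network's own links. We make no claim about the more general acyclic graphs allowed in~\cite{HJS}.

\section{System Model and Preliminaries}

The network is a directed multigraph $G=(\mathcal V,\mathcal E)$ with $k$ clients. We use the finite linear source model. A \emph{packet} is an element of a finite field $\F$, and the file $\mathbf W$ is uniform on $\F^N$. Each node $v$, clients included, observes $\mathbf A_v\mathbf W$. Let $\mathbf A_S$ be the stacked matrix of a node set $S$, and let $\Delta^+S$ be the set of links leaving $S$. A vector $\mathbf R$ of nonnegative integers satisfies the \emph{cut-set conditions} if
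\begin{equation}
R(\Delta^+S)\ge N-\operatorname{rank}\mathbf A_{\mathcal V\setminus S} \label{eq:cut}
\end{equation}
for every $S$ that omits some client. Replacing each link $e$ by $R_e$ parallel links, we may assume that all rates equal one. We write $m=\sum_eR_e$ for the number of links. Logarithms are to base $2$.

\begin{definition}
A \emph{schedule} is a finite word $w$ whose letters are links. Its \emph{multiplicity} is the largest number of occurrences of one link. A \emph{scheme} consists of a schedule and an encoding function for each position. At that position, the tail of the link sends the head one packet, computed from its observation and the packets it has received so far.
\end{definition}

Lower bounds on multiplicity also apply to split packets. Suppose each link carries at most $T$ messages, whose sizes are fixed in advance and total at most $C$ packets. Padding each message gives a scheme of multiplicity at most $T+C$.

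A \emph{timed path} is an increasing sequence of positions of $w$ whose links form a walk. Let $\lambda_w(s,t)$ be the largest number of timed paths from $s$ to $t$ of which no two share a position.

\begin{lemma}\label{lm:info}
Let $\mathbf W'$ be a set of file packets. Suppose that the observation of $t$ does not depend on $\mathbf W'$, and that $s$ is the only node with outgoing links whose observation does. Then $t$ obtains at most $\lambda_w(s,t)$ packets of information about $\mathbf W'$.
\end{lemma}
\begin{proof}
Apply the max-flow min-cut theorem to the time-expanded graph, in which storage has infinite capacity. It gives a set $C$ of $\lambda_w(s,t)$ positions that meets every timed $s$--$t$ path. Consider a sender that has not yet been reached from $s$ by a timed path avoiding $C$. By induction on time, what it sends is determined by the packets at $C$ and the rest of the file. The same then holds for everything $t$ sees. The rest of the file is independent of $\mathbf W'$.
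\end{proof}

\section{Infeasibility of Schedules with Small Multiplicity}

Fix a sufficiently large integer $\rho$, and put
\[
\delta=\rho^{-2},\quad r=\rho^{20},\quad J=r^4,\quad \tau=\lceil 7\log r\rceil .
\]
Fix a prime $q$ with $r^3<q\le 2r^3$. All implied constants are absolute.

\begin{definition}
A \emph{box} of width $h$ is a network with distinct nodes $s_i,t_i$, $i\in I$, and a nonempty set of \emph{metered} links. For each $i$ there are $h$ link-disjoint $s_i$--$t_i$ paths. Node $s_i$ has no incoming links and exactly $h$ outgoing links, and $t_i$ has no outgoing links.

The \emph{mass} $\mu(w)$ of a schedule is the average number of occurrences of a metered link. Its \emph{value} is $\val(w)=\E_{i\in I}\lambda_w(s_i,t_i)/h$. The box is \emph{$(\gamma,\varepsilon)$-slow} if
\begin{equation}
\val(w)\le\gamma\,\mu(w)^2+\varepsilon \label{eq:slow}
\end{equation}
for every $w$ of multiplicity at most $\rho$.
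\end{definition}

A single metered link is $(1,0)$-slow, since its mass is an integer. We will repeatedly lower $\gamma$ by a constant factor. The new box contains two groups of copies of the old one. Half of its pairs cross the groups in one order, and half in the other order. If one group transmits first, half of the pairs suffer. If the groups are interleaved, the square in~\eqref{eq:slow} causes a loss.

The obstacle is that cycles create detours. We must force each pair to use its intended entrance and exit in every copy, while $|I|$ grows only by a factor $\rho^{O(1)}$ per step. Two designs accomplish this.

\subsection{Two Combinatorial Designs}

A list of elements of a finite abelian group is \emph{$\eta$-biased} if every nontrivial character has average of modulus at most $\eta$ on it. Let $u$ be uniform on such a list, and let $z$ be independent and uniform on the group. Fourier expansion and Cauchy--Schwarz give, for all $[0,1]$-valued functions $g,g'$,
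\begin{equation}
\big|\E\, g(z)g'(z\pm u)-\E g\;\E g'\big|\le\eta . \label{eq:mix}
\end{equation}
The first design combines Behrend's convexity argument~\cite{Be} with random sampling of generators as in~\cite{AR}.

\begin{lemma}\label{lm:shift}
Let $\mathcal J$ be a finite set and $\Xi$ a finite abelian group, with $\log|\mathcal J|,\log|\Xi|\le r$. There is an $\F_q$-vector space $U$ with $\log|U|=O(\log(r|\mathcal J|))$ such that the following holds. Each label $\ell\in\mathcal J\times[J]$ has shifts $u_\ell,v_\ell\in U\times\Xi$ and a linear surjection $\varphi_\ell:U\to\F_q^2$, extended to $U\times\Xi$ by ignoring $\Xi$, such that:
\begin{enumerate}
\item $\varphi_\ell(u_\ell)=\varphi_\ell(v_\ell)=0$, and $\varphi_\ell(u_{\ell'}+v_{\ell''})\ne0$ unless $\ell'=\ell''=\ell$;
\item for each $i\in\mathcal J$, the lists $(u_{i,j})_{j\in[J]}$ and $(v_{i,j})_{j\in[J]}$ are $(12/r)$-biased.
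\end{enumerate}
In particular, $\varphi_\ell(u_{\ell'})\neq0$ for $\ell'\ne\ell$.
\end{lemma}
\begin{proof}
Let $d=\lceil2\log(|\mathcal J|J)/\log r\rceil\le r$. For $a\in[r]^d$ put $\hat a=(1,a,\|a\|^2)\in\F_q^{d+2}$. The linear form $\psi_a=(\|a\|^2,-2a,1)$ satisfies $\psi_a(\hat b)=\|a-b\|^2$. Since $q>dr^2$, this vanishes in $\F_q$ only for $a=b$. Split the $q+1$ lines through the origin of $\F_q^2$ into two equal classes, and let $C,C'$ be their sets of nonzero points.

Let $U=\F_q^{d+2}\otimes\F_q^2$. For each $\ell$ choose $a_\ell\in[r]^d$, $p_\ell\in C$, $p'_\ell\in C'$ and $\xi_\ell\in\Xi$ independently and uniformly. Set
\[
u_\ell=(\hat a_\ell\otimes p_\ell,\xi_\ell),\qquad v_\ell=(\hat a_\ell\otimes p'_\ell,\xi_\ell),
\]
and $\varphi_\ell=\psi_{a_\ell}\otimes\mathrm{id}$. Then
\[
\varphi_\ell(u_{\ell'}+v_{\ell''})=\|a_\ell-a_{\ell'}\|^2p_{\ell'}+\|a_\ell-a_{\ell''}\|^2p'_{\ell''}.
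\]
The vectors $p_{\ell'}$ and $p'_{\ell''}$ are linearly independent. So 1) holds whenever the $a_\ell$ are distinct, which has probability at least $1/2$.

A character that is nontrivial on $\Xi$ has mean zero at $u_\ell$. Any other nontrivial character takes the value $\exp(2\pi\mathrm i\langle M\hat a_\ell,p_\ell\rangle/q)$ there, for a nonzero matrix $M$. By the Schwartz--Zippel lemma, $M\hat a_\ell=0$ with probability at most $2/r$. If $M\hat a_\ell\neq0$, the average over the nonzero points of a line is $-1/(q-1)$ for all lines but one. Hence the mean has modulus at most $2/r+4/q\le6/r$. The same holds for $v_\ell$.

By Hoeffding's inequality, the average over one list differs from its mean by more than $6/r$ with probability $e^{-\Omega(r^2)}$. There are $2^{O(r)}$ pairs of a list and a character, so 2) fails with probability less than $1/2$.
\end{proof}

The second design uses nearly orthogonal directions, as in the induced matching constructions of~\cite{FLNRRS,Ka}. We take a product of such constructions and index it by a code.

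\begin{lemma}\label{lm:select}
Let $I$ be a finite set and $D_0=2+\log|I|/\log\rho$. There is an integer $n_0\le\rho^{O(D_0\log D_0)}$ with the following property. For every set $\Omega$ whose size is a multiple of $n_0$, there are a set $Z$, maps $\pi_i:\Omega\to Z$ for $i\in I$, and for each $i$ a partition of $\Omega$ into $48^\tau$ sets, called $i$-cells. Every $i$-cell $A$ is mapped bijectively onto $Z$ by $\pi_i$, and
\[
Z_A=\bigcup_{i'\ne i}\pi_{i'}(A)\quad\text{satisfies}\quad |Z_A|\le2^{-\tau}|Z|.
\]
\end{lemma}
\begin{proof}
Let $D=\lceil C_0D_0\rceil$ for a large constant $C_0$. Choose vectors $\sigma_{i,j}\in\{\pm1\}^D$, $i\in I$, $j\in[\tau]$, such that for $i\ne i'$ the inequality $|\langle\sigma_{i,j},\sigma_{i',j}\rangle|\le D/48$ holds for at least half of the $j$. A random choice fails for one pair with probability at most $2^\tau(2e^{-D/(2\cdot48^2)})^{\tau/2}<|I|^{-2}$, so such vectors exist.

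Let $Z=(\Z_{48D}^D)^\tau$, $\Omega=Z\times\{0,\dots,47\}^\tau$, $n_0=|\Omega|$, and
\[
\pi_i(x,c)=(x_j+c_j\sigma_{i,j})_{j\in[\tau]} .
\]
Define the $j$th \emph{$i$-digit} of $x\in Z$ as
\[
\big\lfloor(\langle x_j,\sigma_{i,j}\rangle\bmod 48D)/D\big\rfloor\in\Z_{48}.
\]
For uniform $x$ these $\tau$ digits are independent and uniform. An $i$-cell consists of all $(x,c)$ in which $x$ has prescribed $i$-digits.

The map $\pi_i$ adds $c$ to the digits. On a cell, any desired image therefore determines $c$ and then $x$, so $\pi_i$ is a bijection. A map $\pi_{i'}$ with $i'\ne i$ changes at least half of the $i$-digits by at most one. Hence $|Z_A|/|Z|\le2^\tau(3/48)^{\tau/2}=2^{-\tau}$. For multiples of $n_0$, take disjoint copies and unite corresponding cells.
\end{proof}

\subsection{The Recursive Step}

\begin{lemma}\label{lm:step}
Let $\Gamma$ be a $(\gamma,\varepsilon)$-slow box with $\log|I|\le\rho$, and let $D_0$ be as above. There is a $(0.995\gamma,\,2\varepsilon+7\delta)$-slow box $\Gamma'$ with at most $\rho^{O(1)}|I|$ pairs and at most $\rho^{O(D_0\log D_0)}$ times as many links as $\Gamma$.
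\end{lemma}
\begin{proof}
\emph{Step 1: the network.} Take $n_0$ from Lemma~\ref{lm:select}. Apply Lemma~\ref{lm:shift} with $\mathcal J=I$ and $\Xi=\Z_{n_0}$. Call the resulting group $\Omega$, and denote the first shifts and the maps by $u'_\kappa$ and $\varphi'_\kappa$, where $\kappa\in I\times[J]$. Lemma~\ref{lm:select} gives $Z$, maps $\pi_i$ and cells for this $\Omega$.

Let $M=48^\tau q^2$. Apply Lemma~\ref{lm:shift} again, with $\mathcal J=\{\mathsf F,\mathsf B\}\times I$ and $\Xi=\Z_M\times\Omega$, to obtain $U,u_\ell,v_\ell,\varphi_\ell$. The letters $\mathsf F$ and $\mathsf B$ stand for forward and backward. Write the elements of $\mathbb G=U\times\Z_M\times\Omega$ as $z=(b,\omega)$ with $\omega\in\Omega$. The shifts $u'_\kappa$ act on $\omega$ only.

For each $z\in\mathbb G$ take four copies $P_z,X_z,Y_z,Q_z$ of $\Gamma$. Their metered links are the metered links of $\Gamma'$. \emph{Block} $b$ consists of all $X_{(b,\omega)}$ and $Y_{(b,\omega)}$, a node called its \emph{hub}, and two nodes for each element of $Z$, called its \emph{entry gate} and \emph{exit gate}.

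A \emph{cable} is a set of $h$ parallel links. An \emph{$i$-cable} leaves a copy at $t_i$ and enters a copy at $s_i$. For every $z=(b,\omega)$ we add the following $i$-cables.
\begin{itemize}
\item For $\ell=(\mathsf F,i,j)$: $P_{z-u_\ell}\to X_z$ and $Y_z\to Q_{z+v_\ell}$.
\item For $\ell=(\mathsf B,i,j)$: $P_{z-u_\ell}\to Y_z$ and $X_z\to Q_{z+v_\ell}$.
\item For $\kappa=(i,j')$: $X_z\to Y_{z+u'_\kappa}$.
\item For $i\in I$: from $Y_z$ to the entry gate $\pi_i(\omega)$ of block $b$, and from the exit gate $\pi_i(\omega)$ of block $b$ to $X_z$.
\end{itemize}
In each block, one cable goes from each entry gate to the hub, and one from the hub to each exit gate.

\emph{Step 2: the pairs.} A pair of $\Gamma'$ is specified by a label $\ell=(\text{type},i,j)$, a label $\kappa=(i,j')$ with the same $i$, and a set $\mathcal S=U_0\times M_0\times A\subseteq\mathbb G$. Here $U_0$ is any fiber of $\varphi_\ell$ in $U$.

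For type $\mathsf F$, the set $M_0$ is a residue class modulo $48^\tau$, and $A$ is a fiber of $\varphi'_\kappa$ in $\Omega$. Each $z\in\mathcal S$ gives the \emph{strand}
\[
P_{z-u_\ell},\quad X_z,\quad Y_{z+u'_\kappa},\quad Q_{z+u'_\kappa+v_\ell}.
\]
For type $\mathsf B$, the set $M_0$ is a residue class modulo $q^2$, the set $A$ is an $i$-cell, and $\kappa$ is unused. Each $z\in\mathcal S$ gives the strand
\[
P_{z-u_\ell},\quad Y_z,\quad X_z,\quad Q_{z+v_\ell}.
\]
For fixed labels, the possible sets $\mathcal S$ partition $\mathbb G$ into $q^448^\tau$ equal parts. In particular, the two types have equally many pairs.

Each pair receives new nodes $s,t$. We add $i$-cables from $s$ to the first copy of each strand, and from the last copy of each strand to $t$. Different strands of one pair use different copies. Backward strands in one block also use different gates, because $\pi_i$ is injective on $A$. So $\Gamma'$ is a box of width $h'=h|\mathcal S|$. It has $2|I|J^2q^448^\tau$ pairs, and the bound on its links follows from Lemmas~\ref{lm:shift} and~\ref{lm:select}.

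\emph{Step 3: forced routes.} Fix a pair. An $s$--$t$ walk crosses one $P$-copy, enters one block on a cable with some label $\ell'$, leaves that block on a cable with some label $\ell''$, and crosses one $Q$-copy. The indices of these two copies lie in the same fiber of $\varphi_\ell$, and the $U$-coordinate is constant within a block. Hence $\varphi_\ell(u_{\ell'}+v_{\ell''})=0$, which gives $\ell'=\ell''=\ell$. Thus the walk crosses its $P$- and $Q$-copies from $s_i$ to $t_i$. It enters the block at $s_i$ of the second copy of a strand, and leaves from $t_i$ of the third copy of a strand.

For a forward pair, a walk that avoids the hub uses exactly one cable $X_z\to Y_{z+u'_{\kappa'}}$. The $\Omega$-coordinates of both ends lie in $A$, so $\varphi'_\kappa(u'_{\kappa'})=0$ and $\kappa'=\kappa$. The walk therefore follows one strand, and crosses each copy from $s_i$ to $t_i$.

For a backward pair, the walk leaves its first $Y$-copy through an entry gate. It makes its last entry into an $X$-copy from an exit gate. If neither gate is in $Z_A$, it crosses both of these copies from $s_i$ to $t_i$.

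Now fix a schedule $w$ of multiplicity at most $\rho$, and a time threshold for each block. For a copy $C$, let $f(C)=\lambda(s_i,t_i)/h\in[0,\rho]$, computed for the restriction of $w$ to $C$. Let $\mu(C)$ be the mass of that restriction. For a copy in a block, superscripts $-$ and $+$ restrict $w$ further, to the positions up to and after the threshold of that block.

Consider a family of timed $s$--$t$ paths with no common positions. For a forward pair, each of its blocks has $|\Omega|/q^2$ strands, and at most $\rho h|Z|$ paths visit the hub. These account for at most $\rho q^248^{-\tau}h'\le\delta h'$ paths in all. Every other path either finishes crossing its $X$-copy by the threshold or crosses its $Y$-copy after it. Write $P,X,Y,Q$ for the copies on a uniformly random strand. Then
\begin{align}
\frac{\lambda_w(s,t)}{h'}\le\delta+\E\min\{&f(P),f(X),f(Y),\nonumber\\[-1mm]
&f^-(X)+f^+(Y)\}. \label{eq:fwd}
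\end{align}
The same holds with $Q$ in place of $P$.

For a backward pair, at most $2\rho2^{-\tau}h'\le\delta h'$ paths use a gate in $Z_A$. Every other path makes its first $Y$-crossing by the threshold or its last $X$-crossing after it. Hence
\begin{align}
\frac{\lambda_w(s,t)}{h'}\le\delta&+\E\min\{f(P),f^-(Y)\}\nonumber\\[-1mm]
&+\E\min\{f^+(X),f(Q)\}. \label{eq:bwd}
\end{align}
We will use one set of thresholds for all forward pairs and another for all backward pairs.

\emph{Step 4: decoupling.} Choose a random pair of one type and a random strand of it. Given $i$, the indices $j,j',z$ are independent and uniform. We compare this with the \emph{decoupled} experiment. There $P$, $Q$ and a block $b$ are independent and uniform, and $X,Y$ are then chosen independently and uniformly in block $b$.

Fix $i$, and round the five flows in~\eqref{eq:fwd} up to multiples of $\delta$. This changes the minimum by at most $2\delta$, and leaves at most $32\rho^{15}$ outcomes. Each outcome is an event of the form
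\[
z-u_\ell\in S_0,\qquad z\in S_1,\qquad z+u'_\kappa\in S_2 .
\]
Apply~\eqref{eq:mix} on $\mathbb G$ to $1_{S_0}$ and the function $1_{S_1}(z)\Pr_{j'}[z+u'_\kappa\in S_2]$. Then apply it on $\Omega$ within each block. The probability of the outcome is thus within $24/r$ of its decoupled probability. Passing to the decoupled experiment therefore costs at most
\[
2\delta+32\rho^{15}\cdot\rho\cdot24/r\le3\delta .
\]
The same argument applies with $Q$ in place of $P$, and to each expectation in~\eqref{eq:bwd}.

In the decoupled experiment, neither the copies nor the thresholds depend on $i$. A minimum of sums is concave. So averaging over $i$ allows us to replace each flow by the value of the corresponding restriction of $w$, and~\eqref{eq:slow} applies to these restrictions.

Let $V_{\mathsf F},V_{\mathsf B}$ be the averages of $\lambda_w(s,t)/h'$ over the two types. Let $\mu_P,\mu_Q$ be the average masses of the $P$- and $Q$-copies. Let $x_b,y_b$ be the average masses of the $X$- and $Y$-copies in block $b$, and define $x_b^\pm,y_b^\pm$ likewise. Using $\min\{a^2,a'^2\}\le aa'$ for $a,a'\geq 0$, we obtain
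\begin{align}
V_{\mathsf F}&\le\gamma\min\{\mu_P,\mu_Q\}\,\E\zeta+2\varepsilon+4\delta, \label{eq:VF}\\
V_{\mathsf B}&\le\gamma\,\E_b[\mu_Py_b^-+\mu_Qx_b^+]+2\varepsilon+7\delta, \label{eq:VB}
\end{align}
where $\zeta\ge0$ is defined in the decoupled experiment by
\[
\zeta^2=\min\{\mu(X)^2,\ \mu(Y)^2,\ \mu^-(X)^2+\mu^+(Y)^2\}.
\]

\emph{Step 5: the conflict.} Clearly $\zeta^2\le\mu(X)\mu(Y)$. Moreover, the quarter disc of radius $\zeta$ at the origin lies in $[0,\mu(X)]\times[0,\mu(Y)]$. It avoids the rectangle above and to the right of the point $(\mu^-(X),\mu^+(Y))$. Comparing areas and averaging within block $b$ gives
\begin{equation}
\E[\zeta^2\mid b]\le\min\Big\{x_by_b,\ \frac4\pi\big(x_by_b-x_b^+y_b^-\big)\Big\}. \label{eq:disc}
\end{equation}
In~\eqref{eq:VB}, we take in each block the threshold that minimizes the bracket, and call the minimum $\beta_b$. The two extreme thresholds show that
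\[
\beta_b\le\min\{\mu_Py_b,\mu_Qx_b\}\le\sqrt{\mu_P\mu_Qx_by_b}.
\]
A block with $x_by_b=0$ contributes nothing to either expectation.

In any other block, move a threshold from the start of $w$ to its end. The ratio $x_b^+/x_b$ falls from $1$ to $0$, and $y_b^-/y_b$ rises from $0$ to $1$. At most one of them changes at each position. So at some threshold either both are at least $0.48$, or both are less than $0.48$. Use this threshold for the forward pairs.

In the first case, \eqref{eq:disc} gives $\E[\zeta^2\mid b]\le0.98\,x_by_b$. In the second case,
\begin{align*}
\beta_b^2&\le\min\{\mu_Py_b,\mu_Qx_b\}\cdot0.48(\mu_Py_b+\mu_Qx_b)\\
&\le0.96\,\mu_P\mu_Qx_by_b .
\end{align*}
In both cases,
\[
\min\{\mu_P,\mu_Q\}\E[\zeta\mid b]+\beta_b\le1.99\sqrt{\mu_P\mu_Qx_by_b}.
\]
The mass of $w$ in $\Gamma'$ is $\mu(w)=(\mu_P+\mu_Q+\E x_b+\E y_b)/4$. By Cauchy--Schwarz and the arithmetic-geometric mean inequality, $\E_b\sqrt{\mu_P\mu_Qx_by_b}\le\mu(w)^2$. Since $\val(w)=(V_{\mathsf F}+V_{\mathsf B})/2$, the lemma follows.
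\end{proof}

Let $2\le L\le\log\rho$. Start from one link and apply Lemma~\ref{lm:step} $L$ times. Throughout, $\log|I|=O(L\log\rho)\le\rho$ and $D_0=O(L)$. We obtain a box $\Gamma_{L,\rho}$ that
\begin{equation}
\begin{gathered}
\text{is $(0.995^L,\ 7\cdot2^L\delta)$-slow, and has}\\
\rho^{O(L)}\text{ pairs and }\rho^{O(L^2\log L)}\text{ links.}
\end{gathered}\label{eq:box}
\end{equation}

\subsection{From Boxes to Multicast}

\begin{theorem}\label{th:lower}
There is a constant $c>0$ such that for every sufficiently large $k$ there is a network with at most $k$ clients and $m\le2^{O((\log k)^{3/2}\log\log k)}$ links with the following properties.
\begin{enumerate}
\item One node holds a file of $N$ packets, the others hold nothing, and unit rates satisfy~\eqref{eq:cut}.
\item Over any field, and under any scheme of multiplicity at most $2^{c\sqrt{\log k}}$, some client obtains at most $2^{-c\sqrt{\log k}}N$ packets of information about the file.
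\end{enumerate}
In particular, recovery by all clients requires multiplicity $2^{\Omega((\log m/\log\log m)^{1/3})}$.
\end{theorem}
\begin{proof}
Let $\rho=2^L$. Apply Lemma~\ref{lm:select}, with $|\Omega|=n_0$, to the index set of $\Gamma_{L,\rho}$. Take one copy of this box for each $\omega\in\Omega$, and one gate for each element of $Z$. Join the source to each gate by a cable. For all $i$ and $\omega$, join gate $\pi_i(\omega)$ to copy $\omega$ by an $i$-cable. For each $i$ and each $i$-cell $A$, create a client with an $i$-cable from every copy in $A$. Let $N=h|Z|$. Each client has $N$ link-disjoint paths from the source, which proves 1).

A walk to client $(i,A)$ either passes a gate in $Z_A$, or crosses a copy in $A$ from $s_i$ to $t_i$. Suppose that $w$ has multiplicity at most $0.995^{-L/4}\le\rho$. Then every copy has mass at most $0.995^{-L/4}$. By~\eqref{eq:box}, the average of $\lambda_w(\text{source},t)/N$ over the clients $t$ is at most
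\[
\rho2^{-\tau}+0.995^{L/2}+7\cdot2^{-L}\le0.995^{L/4}
\]
for large $L$. There are $2^{O(L^2)}$ clients and $2^{O(L^3\log L)}$ links. Choose $L$ to be a small constant times $\sqrt{\log k}$, and apply Lemma~\ref{lm:info}.
\end{proof}

\section{Finding a Schedule with Nearly Optimal Worst-Case Multiplicity}

In this section networks have at most $m\ge4$ links and no isolated nodes. A \emph{demand} is a family of link-disjoint simple paths, possibly of length zero. The \emph{load} of a collection of demands is the largest number of them that use one link.

Place a token at the start of each path of a demand. Tokens are indistinguishable, and each position of a schedule may move one token along its link. The schedule \emph{serves} the demand if it can move the tokens to the multiset of path ends. By integrality of flows in the time-expanded graph, it is enough to move fractions of tokens.

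Let $F(\Delta)$ be the least multiplicity with which, in every such network, one schedule serves each member of any given collection of at most $m$ demands of load at most $\Delta$. Note that $F(\Delta)=0$ for $\Delta<1$. We derive a recurrence in $\Delta$. The use of a hierarchy of clusters follows~\cite{HJS}. The reduction of the load is what makes the bound depend mainly on $k$.

\subsection{Clusters}

Give each link a positive integer level, and let $G_i$ consist of all nodes and the links of level at most $i$. An \emph{$i$-cluster} is a strongly connected component of $G_i$. Its \emph{terminals} are the endpoints of the level-$i$ links inside it, counted with multiplicity. Let $\vol(S)$ be the number of these terminals in $S$. The next lemma is the directed expander hierarchy of~\cite{BBST}, which is modeled on~\cite{PT}. We include a proof.

\begin{lemma}\label{lm:hier}
Let $\xi=1/(4\log 2m)$. There is an assignment of levels at most $1+\log m$ such that, for every $i$-cluster $C$ and every $S\subseteq C$, at least $\xi\min\{\vol(S),\vol(C\setminus S)\}$ links of $G_i$ go from $S$ to $C\setminus S$.
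\end{lemma}
\begin{proof}
Start with all levels equal to $1$. While some $(i,C,S)$ violates the condition, raise the links of $G_i$ from $S$ to $C\setminus S$ to level $i+1$. At least one link is raised. Pay for the raised links by charging $\xi$ to each terminal on the side with fewer nodes.

The $i$-clusters never merge, and the $i$-cluster of a charged terminal at least halves. So each endpoint of a link is charged at most $\log 2m$ times at level $i$. If $n_i$ links ever have level $i$, then $n_{i+1}\le2\xi n_i\log 2m=n_i/2$. This bounds the levels, and the process stops.
\end{proof}

We use the theorem of Leighton and Rao on directed product flows~\cite{LR}. Suppose that a digraph with unit capacities has $p\ge2$ terminals, with repetitions allowed, and that every node set $S$ has at least $a\vol(S)(p-\vol(S))/p$ outgoing links. Then all ordered pairs of terminals can simultaneously send $1/p$ units of flow, with congestion $O(a^{-1}\log p)$.

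\begin{lemma}\label{lm:exchange}
For every cluster of Lemma~\ref{lm:hier} and every integer $B\ge1$, there is a schedule on the links of the cluster, of multiplicity $O(B\log^3m)$, with the following property. It can move any placement of at most $B$ tokens per terminal to any other such placement with the same total.
\end{lemma}
\begin{proof}
We may assume that the cluster has terminals. Duplicate some of them once, so that their number is $p=2^d$, and identify them with $\{0,1\}^d$. The Leighton--Rao theorem applies with $a=\xi/2$.

Fix $j\in[d]$. Route each terminal $x$ to $x\oplus e_j$ through a uniformly random terminal, along paths drawn independently from the product flow. By the Chernoff bound, some outcome has congestion $O(\log^2m)$. Let \emph{stage $j$} list these routes one after another, each $B$ times. The schedule consists of stages $1,\dots,d$ and then $d,\dots,1$.

In the first half, every terminal sends half of its content at each stage. Contents never exceed $B$, and they end up uniform. In the second half, run in reverse the same averaging process started from the target placement. This is possible because each stage joins partners in both directions.
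\end{proof}

\subsection{Reducing the Load}

The next lemma moves tokens onto the paths of a few sampled demands. It uses stable matchings between families of paths, as in the proof of Pym's linkage theorem in~\cite{Fl}.

\begin{lemma}\label{lm:lanes}
Let $\mathcal D$ be a collection of at most $m$ demands of load at most $\Delta$, and let $K\ge2$. There are a subcollection $\mathcal D_0$ of load $O(K\log m)$ and a schedule of multiplicity $F(\Delta/K)+O(K\log m)$ with the following property. For each $c\in\mathcal D$, the schedule can move the tokens of $c$ to the ends of distinct paths, each belonging to $c$ or to a demand in $\mathcal D_0$.
\end{lemma}
\begin{proof}
Let $C_0$ be a large constant. If $\Delta\le C_0K\log m$, take $\mathcal D_0=\mathcal D$ and list all its paths. Assume from now on that $\Delta$ is larger.

For two demands $c,c'$, form a bipartite multigraph on their paths, with one edge for each link that both demands use. Each path prefers the links that come earlier on it. Deferred acceptance~\cite{GS} gives a stable matching. Thus, for every common link $e$, at least one of the two paths through $e$ is matched at or before $e$. We say that $c'$ \emph{stops} $c$ at $e$ if both use $e$ and the path of $c$ is matched at or before $e$.

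Put each demand in $\mathcal D_0$ independently with probability $C_0K\log m/\Delta$, and let $d=\Delta/(4K)\ge1$. By the Chernoff bound and a union bound, some outcome has two properties. First, $\mathcal D_0$ has load $O(K\log m)$. Second, whenever at least $d$ demands stop $c$ at $e$, one of them is in $\mathcal D_0$.

Cut each path just before the first link at which it is matched to a path of a demand in $\mathcal D_0$. If there is no such link, keep the whole path. A shortened demand $c$ uses $e$ only if fewer than $d$ demands stop $c$ at $e$. Suppose that $n\geq1$ shortened demands use $e$. Of any two of them, one stops the other at $e$, so $\binom n2<nd$. Hence $n<2d+1\le\Delta/K$.

Serve the shortened demands with multiplicity $F(\Delta/K)$, and then list all paths of $\mathcal D_0$. Each token at a cut point rides its matched path to the end. For a fixed $c$ no two tokens need the same path, because $c$ has one matching with each other demand.
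\end{proof}

\begin{lemma}\label{lm:rec}
For $K\ge2$,
\[
F(\Delta)\le2(1+\log m)F(\Delta/K)+O(K\log^5m).
\]
\end{lemma}
\begin{proof}
Take the levels of Lemma~\ref{lm:hier}. To serve demands in $G_i$, visit the $i$-clusters in topological order. Each path meets each cluster in at most one contiguous piece. Serve the pieces in the current cluster $C$, and then list once each link of $G_i$ that leaves $C$.

Pieces without a level-$i$ link are served by the same procedure at level $i-1$, restricted to $C$. At level $0$ all pieces have length zero.

For any other piece, call the part up to and including its first level-$i$ link its \emph{prefix}. Call the part from its last level-$i$ link onward its \emph{suffix}. The prefixes form a collection of demands of load at most $\Delta$. Apply Lemma~\ref{lm:lanes} to it inside $C$. This moves the tokens of any one demand to terminals. Each terminal receives $O(K\log m)$ tokens, since all prefixes ending at that terminal contain the same link.

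Now apply Lemma~\ref{lm:lanes} to the suffixes with links and time reversed. This gives a schedule that, for each demand, reaches the ends of the pieces from some placement of $O(K\log m)$ tokens per terminal. Insert the schedule of Lemma~\ref{lm:exchange} between the two.

The three schedules have total multiplicity $2F(\Delta/K)+O(K\log^4m)$. A link lies in at most one cluster per level, and it is listed at most once as leaving a cluster. Summing over the levels proves the lemma.
\end{proof}

\subsection{Code Construction for the Linear Source Model}

\begin{theorem}\label{th:upper}
Consider any network with $k$ clients and a finite linear source over a field with more than $k$ elements. Let the integer vector $\mathbf R$ satisfy~\eqref{eq:cut}, and let $m=\max\{4,\sum_eR_e\}$. There is a linear scheme in which every client recovers the file and each link $e$ carries at most
\[
R_e\cdot2^{O(\sqrt{\log k\,\log\log m})}\cdot O(\log^6m)
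\]
packets.
\end{theorem}
\begin{proof}
Pass to unit links. By the matroid form of Menger's theorem~\cite{Pe,Fu}, the largest number of link-disjoint paths to $t$ that start at the holders of linearly independent rows is
\[
\min_{S\not\ni t}\big(|\Delta^+S|+\operatorname{rank}\mathbf A_{\mathcal V\setminus S}\big).
\]
By~\eqref{eq:cut}, each client therefore has a demand of $N$ such paths. A client without incoming links already knows the file, so at most $\min\{k,m\}$ demands need to be served.

Take $K=2^{1+\sqrt{\log k\log\log m}}$ and apply Lemma~\ref{lm:rec} $\lfloor\log k/\log K\rfloor+1$ times. This gives
\[
F(k)\le O(K\log^5m)\,(2+2\log m)^{1+\log k/\log K},
\]
which is within the claimed factor.

In the resulting schedule, each client has $N$ timed paths with no common positions, starting at the holders of $N$ independent rows. Let each transmission be a linear combination, with indeterminate coefficients, of what its sender holds. The time-expanded graph is acyclic, so the standard argument of~\cite{KM,Ho} applies. Each client has an $N\times N$ transfer determinant of degree at most one in each indeterminate. It is nonzero, since routing along the timed paths is one specialization. The product of these determinants has degree at most $k$ in each indeterminate, and so it is nonzero at some point over $\F$.
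\end{proof}

For $m\le2^{\log^2k}$ and $|\F|>k$, Theorems~\ref{th:lower} and~\ref{th:upper} show that the worst-case overhead is $2^{(\log k)^{1/2+o(1)}}$.

\section{Linear Communication Cost}

Give each link a capacity $c_e$ and a cost $\alpha_e\ge0$ per packet. The \emph{integer cut-set optimum} is the minimum of $\sum_e\alpha_eR_e$ over integer vectors $\mathbf R\le\mathbf c$ that satisfy~\eqref{eq:cut}. On an acyclic network with $|\F|>k$, it equals the cost of the cheapest scheme.

\begin{corollary}\label{co:cost}
For arbitrarily large $k$, there are instances with $k$ clients and uncoded side information such that some scheme delivers the file within the capacities, and every such scheme costs $2^{\Omega(\sqrt{\log k/\log\log k})}$ times the integer cut-set optimum.
\end{corollary}
\begin{proof}
Take $\Gamma_{L,\rho}$ with $\log\rho=\lceil C_0L\log L\rceil$, where $C_0$ is a large constant and $L$ is large. Use a field with more than $|I|$ elements. Let $s_i$ hold its own $h$ packets of the file, and let client $t_i$ hold all the other packets. Give every link capacity $\rho$. Metered links cost $1$ and the others cost $0$. Unit rates satisfy~\eqref{eq:cut}, so the integer cut-set optimum is at most the number of metered links.

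By~\eqref{eq:box}, $\log k=O(C_0L^2\log L)$ and $\log\log m=O(\log L)$. The scheme of Theorem~\ref{th:upper} thus has multiplicity $2^{O(\sqrt{C_0}L\log L)}$, which is at most $\rho$ for large $C_0$.

By Lemma~\ref{lm:info}, every scheme that delivers the file has value at least $1$. If it respects the capacities, then~\eqref{eq:box} gives $\mu(w)^2\ge0.995^{-L}/2$. Its cost is $\mu(w)$ times the number of metered links. Finally, $L=\Omega(\sqrt{\log k/\log\log k})$.
\end{proof}

\section{Conclusion}

We studied the multicast of one file over a network with cycles, under a fixed order of transmissions. Integer rates that satisfy the cut-set conditions may have to be exceeded by more than any polylogarithm of the network size. For linear sources over large enough fields and networks of quasi-polynomial size, the worst-case factor is $2^{(\log k)^{1/2+o(1)}}$.

Two gaps remain. The exponents of our bounds differ by a factor $\sqrt{\log\log m}$. In terms of $m$ alone, the worst-case factor lies between $2^{(\log m)^{1/3-o(1)}}$ and $2^{(\log m)^{1/2+o(1)}}$.

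\end{document}
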